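# Reduced-Rank L1-PCA With Residual Rounding: A Fourfold Smaller Gap Bound at Any Fixed Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reduced-rank L1-norm principal-component analysis (RR L1-PCA) extracts $K$ components from the rank-$d$ truncated SVD of a matrix with $N$ columns. Kamrani *et al.* bounded its gap to the optimum by a quantity no larger than $K\sqrt N\sigma_{d+1}$, where $\sigma_{d+1}$ is the first discarded singular value. For fixed $K\le d$, we give a randomized polynomial-time method whose expected gap is at most one quarter of their bound. Truncation alone admits no factor below 1. Unless NP = RP, no polynomial-time method admits a factor below $\max\{1-\sqrt{2/\pi},\,0.23-0.8/K\}$. For $K=1$ and fixed $d$ and $\epsilon>0$, we bound the expected loss in the squared metric by $(1-2/\pi+\epsilon)N\sigma_{d+1}^2$, and the constant $1-2/\pi$ is optimal unless NP = RP.**

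***Index Terms*—Approximation algorithms, L1-norm, low-rank approximation, PCA, semidefinite programming.**

## I. Introduction

Principal-component analysis (PCA) scores a subspace by the squared lengths of the projected data, so a few large outliers can determine its answer. L1-PCA [2], [3] limits their influence by summing the absolute values of the projections on $K$ orthonormal directions. The resulting problem is combinatorial. For $N$ data points of rank $r$, the algorithm of [2] solves it with cost $\mathcal O(N^{(r-1)K+1})$.

Two kinds of guarantee are available when $r$ is large. The first is a constant approximation ratio. For $K=1$, McCoy and Tropp [4] reach the ratio $\sqrt{2/\pi}$ through Nesterov's semidefinite program (SDP) [5], and any larger ratio is NP-hard [6]. For general $K$, Naor, Regev, and Vidick [7] reach every ratio below $1/(2\sqrt2)$. These ratios do not improve when the data are close to low rank.

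The second kind is due to Kamrani *et al.* [1]. Their RR L1-PCA solves the problem exactly on the rank-$d$ truncation of the singular-value decomposition (SVD). Their main result [1, Theorem 3] bounds the gap to the optimum by

$$\Lambda_0:=\sqrt{\min\{r-d,K\}NK}\;\sigma_{d+1}$$

and gives corresponding ratio bounds. The gap bound vanishes with the discarded part of the data, but it allows the whole contribution of that part to be lost.

In this work, we keep the discarded part and handle it by a Gaussian rounding. For fixed $K\le d$, we prove the following.

1. A randomized polynomial-time method has expected gap at most $\Lambda_0/4$. It is never worse than RR L1-PCA, and its expected ratio is at least $\sqrt{2/\pi}-\epsilon$ for any fixed $\epsilon>0$ (Theorem 3, the main result).
2. For $K=1$, a simpler method loses at most $(1-2/\pi+\epsilon)N\sigma_{d+1}^2$ in the squared metric, in expectation (Theorem 4).
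3. Unless NP = RP, the constant $1-2/\pi$ is optimal, and the factor $1/4$ cannot be lowered below $\max\{1-\sqrt{2/\pi},\,0.23-0.8/K\}$ (Theorem 5).

We also sharpen the bound for truncation alone. The new bound is exact as $N\to\infty$ when a Hadamard matrix of order $K$ exists (Theorem 2).

Several ideas come from earlier work. Enumerating a leading eigenspace and relaxing the rest is the method of threshold-rank algorithms, such as [8]. Our step that spreads out the covariance follows global-correlation rounding [9] and the energy-increment argument of [10]. Truncation bounds for discrete quadratic maximization, which includes the case $K=1$, appear in [11], [12]. The hardness proof uses the reduction of [6], [13], to which the threshold $\sqrt{2/\pi}$ is due. We add a rounding analysis that charges the loss only to the discarded part, an enumeration whose error scales with that part, and a biased test that gives the constant $0.23$.

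Section II fixes notation and recalls the bounds of [1]. Section III describes the methods, Section IV states their guarantees, and Section V concludes. Proofs are in the Appendix.

## II. L1-PCA Theory

Let $X\in\mathbb R^{D\times N}$ have rank $r$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>r$. Throughout, $1\le K\le d<r$. We write $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|$ for the entrywise L1, Frobenius, nuclear, and spectral norms. A *contraction* is a matrix of spectral norm at most 1. The set $\mathbb S_{D,K}$ consists of the $D\times K$ matrices with orthonormal columns. For a matrix $A$ with $D$ rows, the L1-PCA optimum is

$$f(A):=\max_{Q\in\mathbb S_{D,K}}\|A^\top Q\|_1 .$$

***Theorem 1* ([2]):** It holds that $f(A)=\max_{B\in\{\pm1\}^{N\times K}}\|AB\|_*$.

For any $G\in\mathbb R^{D\times K}$ and $B=\mathrm{sgn}(A^\top G)$, it follows that

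$$\|A^\top G\|_1=\mathrm{Tr}(G^\top AB)\le\|G\|\,\|AB\|_*\le\|G\|\,f(A).\tag{1}$$

Let $U$ hold the $d$ leading left singular vectors of $X$, and let $v_1$ be the leading right singular vector. Define

$$H:=U^\top X,\qquad X_d:=UH,\qquad E:=X-X_d,\qquad \lambda_{i\to j}:=(\sigma_i^2+\dots+\sigma_j^2)^{1/2},$$

$$\Lambda:=\sqrt{NK}\,\lambda_{d+1\to d+K}\le\Lambda_0,\qquad y_0:=\sqrt K\max\{\sigma_1\|v_1\|_1,\ \lambda_{1\to d}\}.$$

We have $\|E^\top Q\|_F\le\|E^\top Q\|_1\le\sqrt{NK}\|E^\top Q\|_F$ and $\|EB\|_*\le\|XB\|_*$. Hence

$$\sigma_{d+1}\le f(E)\le\min\{\Lambda,\ f(X)\}.\tag{2}$$

The gap and ratio of a basis $Q$ are

$$\xi(Q):=f(X)-\|X^\top Q\|_1,\qquad \rho(Q):=\|X^\top Q\|_1/f(X).$$

RR L1-PCA returns an optimal basis $Q_d^*$ for $X_d$, taken in the span of $U$. It is shown in [1] that $\|X^\top Q_d^*\|_1=f(X_d)\ge y_0$. In our notation, [1, Theorem 3] reads

$$\xi(Q_d^*)\le\min\{\Lambda_0,\ \sqrt{NK}\lambda_{1\to K}-y_0\},\qquad \rho(Q_d^*)\ge\max\Big\{\frac1{1+\Lambda_0/y_0},\ \frac{y_0}{\sqrt{NK}\lambda_{1\to K}}\Big\}.\tag{3}$$

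Finally, $g$ denotes a standard normal variable, and

$$\gamma:=\mathbb E|g|=\sqrt{2/\pi},\qquad \kappa:=\max_{t\ge0}\big\{\sqrt{1+t^2}-\mathbb E|t+g|\big\}=0.24985\ldots$$

As is customary, we treat SVDs and SDPs of polynomial size as exact polynomial-time operations.

## III. Reduced-Rank L1-PCA With Residual Rounding

### A. Splitting the Problem

For a contraction $Y\in\mathbb R^{d\times K}$ and any $R\in\mathbb R^{D\times K}$, put

$$C_Y:=(I-Y^\top Y)^{1/2},\qquad F_Y(R):=\|H^\top Y+E^\top RC_Y\|_1,\qquad F_Y^*:=\max_{\|R\|\le1}F_Y(R).$$

By (1),

$$|F_Y(R)-F_Y(R')|\le f(E)\,\|R-R'\|.\tag{4}$$

***Lemma 1:*** It holds that $f(X)=\max_{\|Y\|\le1}F_Y^*$. From any contractions $Y$ and $R$, one can compute in polynomial time a basis $Q\in\mathbb S_{D,K}$ with $\|X^\top Q\|_1\ge F_Y(R)$.

### B. Candidates for the Retained Part

A fixed grid for $Y$ would cause an error proportional to $f(X)$. To make the error proportional to $f(E)$, we add geometrically spaced thresholds.

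For $\delta\in(0,1)$, let $\tau_0:=\delta\sigma_{d+1}/(NK)$. Let $J$ be the least integer with $\tau_0(1+\delta)^J\ge\sigma_{d+1}$, and set

$$\mathcal T_\delta:=\{0\}\cup\{\pm\tau_0(1+\delta)^i:\ 0\le i\le J\}.$$

Divide the cube $[-1,1]^{d\times K}$ by a grid into boxes of Frobenius diameter at most $\delta^2/2$. Subdivide it by the hyperplanes $[H^\top Y]_{n,k}=\tau$, for all $k$, all $\tau\in\mathcal T_\delta$, and all nonzero columns $n$ of $H$.

On each closed cell, $\|H^\top Y\|_1$ is linear in $Y$. Maximizing it over the contractions in the cell is therefore an SDP. Let $\mathcal Y_\delta$ contain one maximizer from each cell that contains a contraction.

***Lemma 2:*** For fixed $d,K,\delta$, the list $\mathcal Y_\delta$ has $\mathcal O((N\log N)^{dK})$ members and is computable in polynomial time. One of its members satisfies $F_Y^*\ge f(X)-5\delta f(E)$.

### C. Rounding the Residual

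For a *random* matrix $R$, define

$$\bar F_Y(R):=\sum_{n,k}\Big(\mathbb E\,[H^\top Y+E^\top RC_Y]_{n,k}^2\Big)^{1/2}.$$

This equals $F_Y(R)$ for deterministic $R$. It is a sum of square roots of affine functions of the moments $m=\mathbb E\,\mathrm{vec}(R)$ and $\Omega=\mathbb E\,\mathrm{vec}(R)\mathrm{vec}(R)^\top$. The possible moments are exactly those with $\Omega\succeq mm^\top$. Thus $\bar F_Y$ is concave under mixing of distributions, and it can be maximized by an SDP.

A Gaussian matrix with the optimal moments may be far from a contraction. The next lemma finds moments for which it is close to one.

***Lemma 3:*** Fix a contraction $Y$ and $\eta\in(0,1)$. With $\exp(\mathrm{poly}(K/\eta))$ SDPs, one can find the first two moments of a random matrix $R$ such that

$$\mathbb E\,R^\top R\preceq I,\qquad \big\|\mathbb E\,(R-\mathbb ER)(R-\mathbb ER)^\top\big\|\le22\eta,\qquad \bar F_Y(R)\ge F_Y^*-2\eta f(E).\tag{5}$$

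> **Algorithm 1: RR L1-PCA with residual rounding.**
> **Data:** $X$, $K$, $d$, and $\epsilon\in(0,1)$. Set $\delta=\epsilon/10$ and $\eta=\epsilon^2/(196K^3)$.
> For each $Y\in\mathcal Y_\delta$:
> 1. Compute the moments of Lemma 3.
> 2. Draw a Gaussian matrix $G$ with these moments.
> 3. Apply Lemma 1 to $Y$ and $G/\max\{1,\|G\|\}$.
>
> **Result:** the best basis $\widehat Q$ among these bases and $Q_d^*$.

### D. One Component

For $K=1$, the norm constraint can be replaced by a penalty, because

$$f(X)^2=\max_{q\in\mathbb R^D}\ \big\{2\|X^\top q\|_1-\|q\|^2\big\}.\tag{6}$$

Lemma 3 is then unnecessary. We also shrink the covariance by $\gamma^2$ before sampling.

> **Algorithm 2: One component.**
> **Data:** $X$, $d$, and $\epsilon\in(0,1)$. Set $\delta=\epsilon/8$.
> For each closed cell cut out of $\mathbb R^d$ by the hyperplanes $[H^\top y]_n=\Lambda\tau$, $\tau\in\mathcal T_\delta$:
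> 1. Let $y$ maximize $2\|H^\top y\|_1-\|y\|^2$ over the cell, on which it is a concave quadratic.
> 2. By an SDP, find the mean $m$ and covariance $\Sigma$ of a random $z\in\mathbb R^D$ that maximizes $2\sum_n(\mathbb E[H^\top y+E^\top z]_n^2)^{1/2}-\mathbb E\|z\|^2$.
> 3. Draw $z\sim\mathcal N(m,\gamma^2\Sigma)$ and normalize $Uy+(I-UU^\top)z$. If this vector is zero, take any unit vector.
>
> **Result:** the best unit vector $\widehat q$ found.

## IV. Bounds on Solution Approximation

### A. Truncation Alone

Put $\bar\sigma_i:=\sqrt N\sigma_i$ and $i':=d+K+1-i$. For $y>0$, define

$$\Psi(y):=\max\Big\{\sum_{i=1}^K\sqrt{\bar\sigma_i^2a_i^2+\bar\sigma_{i'}^2c_i^2}\ :\ a,c\in\mathbb R_+^K,\ \|a\|^2+\|c\|^2\le K,\ \sum_{i=1}^K\bar\sigma_ia_i\le y\Big\}.$$

***Theorem 2:*** Every $X$ satisfies $f(X)\le\Psi(f(X_d))$.

Conversely, suppose that a Hadamard matrix of order $K$ exists. Fix $y>0$ and $\bar\sigma_1\ge\dots\ge\bar\sigma_r>0$ with $\bar\sigma_d>\bar\sigma_{d+1}$. Then there are matrices with these scaled singular values such that $\limsup f(X_d)\le y$ and $\liminf f(X)\ge\Psi(y)$ as $N\to\infty$.

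The Cauchy–Schwarz inequality gives $\Psi(y)\le\min\{y+\Lambda,\sqrt{NK}\lambda_{1\to K}\}$. Since $f(X_d)\ge y_0$, Theorem 2 implies all of (3).

For every $K$, the factor 1 in front of $\Lambda_0$ is the best possible for truncation. To see this, let $W\in\{\pm1\}^{K\times M}$ have orthogonal rows, with $M$ a large power of two, and take $X=\mathrm{diag}(\sqrt{2M}\,I_d,\ W)$. Then

$$f(X)\ge KM,\qquad f(X_d)\le K\sqrt{2Md},\qquad \Lambda=\Lambda_0=K\sqrt{M(M+d)}.$$

Hence $\xi(Q_d^*)/\Lambda_0\to1$ and $\rho(Q_d^*)\to0$ as $M\to\infty$.

### B. The Proposed Methods

***Theorem 3:*** Fix $K\le d$ and $\epsilon\in(0,1)$. Algorithm 1 runs in polynomial time and solves $\mathcal O((N\log N)^{dK})$ SDPs. For every $X$, its output satisfies $\xi(\widehat Q)\le\xi(Q_d^*)$ and

$$\mathbb E\,\xi(\widehat Q)\le(\kappa+\epsilon)\sqrt{NK}\,\lambda_{d+1\to d+K},\tag{7}$$

$$\mathbb E\,\rho(\widehat Q)\ge\max\Big\{\frac1{1+(\kappa+\epsilon)\Lambda/y_0},\ \sqrt{2/\pi}-\epsilon\Big\}.\tag{8}$$

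In particular, $\mathbb E\,\xi(\widehat Q)\le\Lambda_0/4$ when $\epsilon\le10^{-4}$.

The output thus retains every bound in (3). For $\epsilon\le10^{-4}$, the bound (7) is also stronger than the ratio $\sqrt{2/\pi}$ whenever $\Lambda\le0.8f(X)$.

***Theorem 4:*** Let $K=1$, and fix $d$ and $\epsilon\in(0,1)$. Algorithm 2 runs in polynomial time and solves $\mathcal O((N\log N)^d)$ SDPs. For every $X$,

$$\mathbb E\,\|X^\top\widehat q\|_1^2\ge f(X)^2-\Big(1-\frac2\pi+\epsilon\Big)N\sigma_{d+1}^2.\tag{9}$$

The losses in (7) and (9) are nonnegative. By Markov's inequality, the best of repeated runs therefore meets these bounds with high probability, after an arbitrarily small increase of $\epsilon$.

For $K=1$, running both algorithms in this way lowers the constant $\kappa$ in (7) to $1-\gamma$. If $f(X)\le\Lambda$, this follows from (8). If $f(X)\ge\Lambda$, it follows from (9), because $x-\sqrt{x^2-c\Lambda^2}\le(1-\sqrt{1-c})\Lambda$ for $x\ge\Lambda$ and $0\le c\le1$. The rare failures cost at most $\xi(Q_d^*)\le\Lambda$.

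### C. Limits of Polynomial-Time Methods

***Theorem 5:*** Fix $K\le d$. Unless NP = RP, no randomized polynomial-time algorithm achieves either of the following on all rational matrices $X$:

(a) $\mathbb E\,\xi(Q)\le c\Lambda_0$, with a constant $c<\max\{1-\sqrt{2/\pi},\ 0.23-0.8/K\}$;

(b) for $K=1$, $\mathbb E\|X^\top q\|_1^2\ge f(X)^2-cN\sigma_{d+1}^2$, with a constant $c<1-2/\pi$.

Part (b) and the threshold $0.23-0.8/K$ remain valid on inputs with $\Lambda_0\le\theta f(X)$, for any fixed $\theta>0$.

The last statement shows that, for $K\ge4$, the relative loss cannot be made of second order in $\Lambda_0/f(X)$, as it is in (9). Table I collects the constants.

**TABLE I.** Constants in the gap bounds for fixed $K\le d$, up to $\epsilon$.

| | Squared loss $/\Lambda_0^2$, $K=1$ | Gap $/\Lambda_0$, $K=1$ | Gap $/\Lambda_0$, $K\ge2$ |
|---|---|---|---|
| Truncation (tight) | $1$ | $1$ | $1$ |
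| Proposed | $1-2/\pi$ | $1-\gamma=0.2021\ldots$ | $\kappa=0.2498\ldots$ |
| Lower bound unless NP = RP | $1-2/\pi$ | $1-\gamma$ | $\max\{1-\gamma,\ 0.23-0.8/K\}$ |

## V. Conclusion

For fixed $K\le d$, residual rounding reduces the gap bound of RR L1-PCA by a factor of four, in expectation and in polynomial time. For one component, the best constant is determined, assuming NP ≠ RP. For $K\ge2$, the upper and lower bounds in Table I do not meet. The running time of Algorithm 1 contains a factor exponential in $\mathrm{poly}(K/\epsilon)$, so we make no claim about its practical speed.

## Appendix

### A. Proof of Lemma 1

Given contractions $Y$ and $R$, let $T=UY+(I-UU^\top)RC_Y$. Then $T^\top T\preceq Y^\top Y+C_Y^2=I$ and $\|X^\top T\|_1=F_Y(R)$.

Let $B=\mathrm{sgn}(X^\top T)$, and let $Q\in\mathbb S_{D,K}$ be a polar factor of $XB$. This is one step of the iteration in [14]. By (1),

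$$\|X^\top Q\|_1\ge\mathrm{Tr}(Q^\top XB)=\|XB\|_*\ge\|X^\top T\|_1 .$$

Conversely, let $Q^*$ be optimal for $X$ and put $Y^*=U^\top Q^*$. The matrix $(I-UU^\top)Q^*$ has Gram matrix $C_{Y^*}^2$. It therefore equals $R^*C_{Y^*}$ for some contraction $R^*$, and $F_{Y^*}(R^*)=f(X)$. ∎

### B. Proof of Lemma 2

There are $\mathcal O(N\log N)$ hyperplanes in the fixed dimension $dK$. They form $\mathcal O((N\log N)^{dK})$ cells, which can be listed in polynomial time [15].

The points of $\mathcal T_\delta$ divide the line into closed intervals. Let $\Delta(a,b):=|a+b|-|a|$. We claim that if $a,a'$ lie in the same interval and $|b|\le\sigma_{d+1}$, then

$$|\Delta(a,b)-\Delta(a',b)|\le2\delta|b|+2\tau_0.\tag{10}$$

By symmetry, assume $0\le a\le a'$. If $a\ge|b|$, both values equal $b$. Otherwise $a<\sigma_{d+1}$, so the interval is bounded and $a'-a\le\max\{\tau_0,\delta a\}\le\tau_0+\delta|b|$. Since $\Delta$ is 2-Lipschitz in $a$, (10) follows.

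Take $Y^*,R^*$ from Appendix A. Let $Y\in\mathcal Y_\delta$ come from a cell that contains $Y^*$. Then

$$\|H^\top Y\|_1\ge\|H^\top Y^*\|_1,\qquad \|Y^\top Y-Y^{*\top}Y^*\|\le2\|Y-Y^*\|\le\delta^2 .$$

Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ [16, Ch. X]. Hence $\|C_Y-C_{Y^*}\|\le\delta$.

The matrix $Z=E^\top R^*C_{Y^*}$ has entries of modulus at most $\sigma_{d+1}$, and $\|Z\|_1\le f(E)$. Using (1), and then (10) in each entry, we find

$$F_Y(R^*)\ge\|H^\top Y+Z\|_1-\delta f(E)\ge\|H^\top Y^*+Z\|_1-3\delta f(E)-2NK\tau_0 .$$

The first term on the right is $f(X)$. By (2), $NK\tau_0=\delta\sigma_{d+1}\le\delta f(E)$. ∎

### C. Proof of Lemma 3

*a) The search.* Let $L=\lceil K/\eta\rceil$. We explore a tree with levels $t=0,\dots,L^2-1$. Each branch carries increasing subspaces $S_t\subseteq\mathbb R^D$, with orthogonal projectors $\Pi_t$ and $S_0=\{0\}$. Level $t$ has three steps.

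1. Branch over the members $W_t$ of an $\eta$-net, in Frobenius norm, of the $D\times K$ contractions with columns in $S_t$.
2. By an SDP, maximize $\bar F_Y(W_t+Z_t)$ over random matrices $Z_t$ with columns in $S_t^\perp$, subject to $W_t^\top W_t+\mathbb EZ_t^\top Z_t\preceq I$. Put $R_t=W_t+Z_t$, so that $\mathbb ER_t^\top R_t\preceq I$.
3. Form $S_{t+1}$ by adding to $S_t$ the eigenvectors of $\mathbb EZ_tZ_t^\top$ with eigenvalue above $\eta$.

The trace of $\mathbb EZ_tZ_t^\top$ is at most $K$. Step 3 therefore adds at most $L$ dimensions, and

$$\mathbb EZ_tZ_t^\top\preceq K(\Pi_{t+1}-\Pi_t)+\eta I.\tag{11}$$

Since $\dim S_t\le L^3$, each net needs at most $(3\sqrt K/\eta)^{KL^3}$ points. The tree has $\exp(\mathrm{poly}(K/\eta))$ nodes.

On each branch, split the levels into $L$ consecutive blocks of length $L$. For each block, form the uniform mixture of its matrices $R_t$. Among the mixtures that satisfy the first two conditions in (5), return one with the largest $\bar F_Y$. It remains to exhibit a mixture that satisfies all three conditions.

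*b) A good branch.* Let $R^\circ$ attain $F_Y^*$ and put $\tilde R=(1-\eta)R^\circ$. Follow a branch on which $\|W_t-\Pi_t\tilde R\|_F\le\eta$ for every $t$.

The matrix $W_t+(I-\Pi_t)\tilde R$ is within $\eta$ of $\tilde R$. It is therefore a contraction within $2\eta$ of $R^\circ$. So $(I-\Pi_t)\tilde R$ is feasible in Step 2, and (4) gives

$$\bar F_Y(R_t)\ge F_Y^*-2\eta f(E)\quad\text{for every }t.$$

By linearity and concavity, every mixture on this branch satisfies the first and third conditions in (5).

*c) A good block.* The sequence $\|\Pi_t\tilde R\|_F^2$ is nondecreasing and lies in $[0,K]$. On some block it increases by at most $K/L\le\eta$. Let $t_0$ be the first level of this block. For every $t$ in the block, $\|(\Pi_t-\Pi_{t_0})\tilde R\|_F^2\le\eta$, so

$$\|W_t-W_{t_0}\|_F\le\sqrt\eta+2\eta\le3\sqrt\eta .$$

Let $R$ be the mixture of this block. Summing (11) over the block, we obtain

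$$\begin{aligned}\mathbb E(R-\mathbb ER)(R-\mathbb ER)^\top&\preceq\mathbb E(R-W_{t_0})(R-W_{t_0})^\top\\&\preceq\frac2L\sum_t\Big[(W_t-W_{t_0})(W_t-W_{t_0})^\top+\mathbb EZ_tZ_t^\top\Big]\\&\preceq(18\eta+2K/L+2\eta)I\preceq22\eta I .\end{aligned}$$

This is the second condition in (5). ∎

### D. Proof of Theorem 2

Write the compact SVD of $X$ as $U_r\,\mathrm{diag}(\sigma_i)V^\top$. Fix a sign matrix $B$ and put $Z=V^\top B/\sqrt N$, so that $\|Z\|_F^2\le K$. Split $\mathrm{diag}(\bar\sigma_i)Z$ into its first $d$ rows $A_1$ and its remaining rows $A_2$.

Let $\alpha_1\ge\dots\ge\alpha_K$ and $\beta_1\ge\dots\ge\beta_K$ be the singular values of $A_1$ and $A_2$, padded with zeros. Then $\sum_i\alpha_i=\|X_dB\|_*\le f(X_d)$.

We use two facts about positive semidefinite matrices $P,P'$ [16, Ch. III]. Here $\lambda^\downarrow$ and $\lambda^\uparrow$ list eigenvalues in decreasing and increasing order.

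- $\mathrm{Tr}(PP')\ge\sum_i\lambda_i^\downarrow(P)\lambda_i^\uparrow(P')$.
- The vector $\lambda^\downarrow(P)+\lambda^\uparrow(P')$ is majorized by $\lambda(P+P')$.

With the convention $0/0=0$, the first fact gives

$$\sum_{i=1}^K\big(\alpha_i^2/\bar\sigma_i^2+\beta_i^2/\bar\sigma_{d+i}^2\big)\le\|Z\|_F^2\le K .$$

The second fact and concavity of the square root give

$$\|XB\|_*=\mathrm{Tr}\,(A_1^\top A_1+A_2^\top A_2)^{1/2}\le\sum_{i=1}^K\sqrt{\alpha_i^2+\beta_{K+1-i}^2}.$$

Taking $a_i=\alpha_i/\bar\sigma_i$ and $c_i=\beta_{K+1-i}/\bar\sigma_{i'}$ proves $f(X)\le\Psi(f(X_d))$.

For the converse, let $(a,c)$ attain $\Psi(y)$. For $i\le K$, set $n_i=1+\lfloor(N-r)a_i^2/K\rfloor$. If $i'\le r$, set $n_{i'}=1+\lfloor(N-r)c_i^2/K\rfloor$. Set $n_j=1$ for all other $j\le r$.

Let $X$ have $n_j$ columns equal to $\sigma_j/\sqrt{n_j}$ times the $j$th coordinate vector, and fill it up with zero columns. It has the prescribed singular values. With $w_j=\sigma_j\sqrt{n_j}$,

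$$\|X^\top Q\|_1=\sum_jw_j\|Q_{j,:}\|_1 .$$

As $N\to\infty$, we have $\sqrt Kw_i\to\bar\sigma_ia_i$ and $\sqrt Kw_{i'}\to\bar\sigma_{i'}c_i$, while all other $w_j$ tend to zero. Since $\|Q_{j,:}\|_1\le\sqrt K$, it follows that $\limsup f(X_d)\le y$.

Let $o_i$ be the rows of a Hadamard matrix divided by $\sqrt K$. Choose $(\cos\vartheta_i,\sin\vartheta_i)$ proportional to $(w_i,w_{i'})$, with $w_{i'}=0$ if $i'>r$. Let rows $i$ and $i'$ of $Q$ be $o_i\cos\vartheta_i$ and $o_i\sin\vartheta_i$, and let all other rows be zero. Then $Q^\top Q=I$ and

$$\|X^\top Q\|_1=\sqrt K\sum_i\sqrt{w_i^2+w_{i'}^2}\ \longrightarrow\ \Psi(y).\qquad∎$$

### E. Proof of Theorem 3

We use three scalar inequalities, proved in Appendix F.

***Lemma 4:*** For $\mu\in\mathbb R$ and $s\ge0$,

$$\mathbb E|\mu+sg|\ge\sqrt{\mu^2+s^2}-\kappa s,\tag{12}$$

$$\mathbb E|\mu+sg|\ge\gamma\sqrt{\mu^2+s^2},\tag{13}$$

$$\mathbb E|\mu+\gamma sg|\ge\sqrt{\mu^2+s^2}-(1-\gamma^2)s.\tag{14}$$

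The running time follows from Lemmas 1–3 and [2]. The inequality $\xi(\widehat Q)\le\xi(Q_d^*)$ holds by construction.

Consider the candidate $Y$ of Lemma 2 and its Gaussian matrix $G$. Put $M=\mathbb EG$ and $P=\mathbb E(G-M)(G-M)^\top$. By (5), $\mathrm{Tr}P\le K$, $\|P\|\le22\eta\le1$, and

$$\bar F_Y(G)\ge f(X)-(5\delta+2\eta)f(E).\tag{15}$$

*a) Loss from sampling.* Each entry of $H^\top Y+E^\top GC_Y$ is Gaussian. Let $s_{nk}$ be its standard deviation. The Cauchy–Schwarz inequality and Ky Fan's maximum principle give

$$\sum_{n,k}s_{nk}\le\sqrt{NK\,\mathbb E\|E^\top(G-M)C_Y\|_F^2}\le\sqrt{NK\,\mathrm{Tr}(EE^\top P)}\le\Lambda .$$

Summing (12) and (13) over the entries, we obtain

$$\mathbb EF_Y(G)\ge\max\{\bar F_Y(G)-\kappa\Lambda,\ \gamma\bar F_Y(G)\}.\tag{16}$$

*b) Loss from rescaling.* Let $\Sigma$ be the covariance of $\mathrm{vec}(G)$. Its $K$ diagonal blocks sum to $P$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so $\|\Sigma\|\le22K\eta$.

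The Gaussian Poincaré inequality states that $\mathrm{Var}\,\phi(G)\le\|\Sigma\|\,\mathbb E\|\nabla\phi(G)\|_F^2$. Each column of $G$ has mean squared norm at most 1. Hence each entry of $G^\top G$ has variance at most $4\|\Sigma\|$.

The matrix $\Gamma=G^\top G-\mathbb EG^\top G$ therefore satisfies $\mathbb E\|\Gamma\|_F\le2\sqrt{22K^3\eta}$. Also, $\|G\|\le(1+\|\Gamma\|_F)^{1/2}\le1+\|\Gamma\|_F/2$. For $G'=G/\max\{1,\|G\|\}$, it follows that

$$\mathbb E\|G-G'\|=\mathbb E(\|G\|-1)_+\le\sqrt{22K^3\eta}.\tag{17}$$

*c) Conclusion.* Our parameters satisfy $5\delta+2\eta+\sqrt{22K^3\eta}\le\epsilon$. By Lemma 1, (4), and (15)–(17),

$$\mathbb E\,\xi(\widehat Q)\le\min\{\kappa\Lambda,\ (1-\gamma)f(X)\}+\epsilon f(E).$$

With (2), this gives (7) and the second term in (8).

For the first term, let $\bar v=\mathbb E\|X^\top\widehat Q\|_1$. Then $\bar v\ge f(X_d)\ge y_0$ and $f(X)\le\bar v+(\kappa+\epsilon)\Lambda$. Dividing by $\bar v$ completes the proof. ∎

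### F. Proof of Lemma 4

The case $s=0$ is immediate. By scaling and symmetry, assume $s=1$ and $\mu\ge0$. For $c>0$, the derivative of $\mathbb E|\mu+cg|$ in $\mu$ is $\mathbb P(c|g|\le\mu)$.

Inequality (12) is the definition of $\kappa$. To justify its numerical value, note that the function defining $\kappa$ has derivative

$$\int_0^t\big[(1+x^2)^{-3/2}-\gamma e^{-x^2/2}\big]dx .$$

The logarithm of the ratio of the two terms is convex in $x^2$, and it is positive at $0$ and near infinity. The integral over $[0,\infty)$ is zero. The integrand therefore has sign pattern $+,-,+$, and the derivative has exactly one positive zero. It lies at $t=1.187\ldots$, where the function equals $0.24985\ldots$.

For (13), let $\psi(u)=\mathbb E|\sqrt u+g|$. Its derivative $\mathbb P(|g|\le\sqrt u)/(2\sqrt u)$ is decreasing, so $\psi$ is concave. With an independent standard normal $g'$, Jensen's inequality gives

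$$\psi(\mu^2)\ge\mathbb E\,\psi(\mu^2g'^2)=\mathbb E|\mu g'+g|=\gamma\sqrt{\mu^2+1}.$$

In (14), equality holds at $\mu=0$. The derivative of the left side minus the right side is

$$\int_0^\mu\big[e^{-\pi x^2/4}-(1+x^2)^{-3/2}\big]dx .$$

The integrand has the sign of $\frac32\log(1+x^2)-\frac\pi4x^2$. This is concave in $x^2$, vanishes at $0$, and initially increases. So the integrand changes sign once, from positive to negative. Both terms integrate to 1 over $[0,\infty)$, and hence the derivative is nonnegative for all $\mu$. ∎

### G. Proof of Theorem 4

The cells are counted as in Lemma 2. Here $\Lambda=\sqrt N\sigma_{d+1}$. Define

$$\mathcal J(y,z):=2\|H^\top y+E^\top z\|_1-\|y\|^2-\|z\|^2 .$$

Let $q=Uy+(I-UU^\top)z$, and let $\tilde q$ be the unit vector of Step 3. Since $x^2\ge2x\|q\|-\|q\|^2$ for all $x$,

$$\|X^\top\tilde q\|_1^2\ge2\|X^\top q\|_1-\|q\|^2\ge\mathcal J(y,z).\tag{18}$$

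Let $b^*$ be optimal in Theorem 1. Then $Xb^*$ attains (6). Thus $y^*=Hb^*$ and $z^*=Eb^*$ satisfy $\mathcal J(y^*,z^*)=f(X)^2$ and $\|z^*\|\le\Lambda$. The entries of $E^\top z^*$ have modulus at most $\Lambda\sigma_{d+1}$, and $\|E^\top z^*\|_1\le\Lambda^2$.

Let $y$ be the point chosen in a cell that contains $y^*$. Its optimality in Step 1, together with (10) scaled by $\Lambda$, gives

$$\mathcal J(y,z^*)\ge f(X)^2-2(2\delta\Lambda^2+2N\Lambda\tau_0)\ge f(X)^2-\epsilon\Lambda^2 .$$

Let $(m,\Sigma)$ solve Step 2. The maximum exists because the objective tends to $-\infty$ as $\mathbb E\|z\|^2\to\infty$. Put $\mu_n=[H^\top y+E^\top m]_n$ and $s_n^2=[E^\top\Sigma E]_{n,n}$. The deterministic vector $z^*$ is feasible, so

$$\mathcal V:=2\sum_n\sqrt{\mu_n^2+s_n^2}-\|y\|^2-\|m\|^2-\mathrm{Tr}\,\Sigma\ \ge\ f(X)^2-\epsilon\Lambda^2 .$$

Also, $\sum_ns_n\le\sqrt{N\,\mathrm{Tr}(E^\top\Sigma E)}\le\Lambda\sqrt{\mathrm{Tr}\,\Sigma}$. For $z\sim\mathcal N(m,\gamma^2\Sigma)$, inequality (14) yields

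$$\begin{aligned}\mathbb E\,\mathcal J(y,z)&=2\sum_n\mathbb E|\mu_n+\gamma s_ng|-\|y\|^2-\|m\|^2-\gamma^2\,\mathrm{Tr}\,\Sigma\\&\ge\mathcal V-(1-\gamma^2)\big(2\Lambda\sqrt{\mathrm{Tr}\,\Sigma}-\mathrm{Tr}\,\Sigma\big)\ \ge\ \mathcal V-(1-\gamma^2)\Lambda^2 .\end{aligned}$$

With (18), this proves (9). ∎

### H. Proof of Theorem 5

The next lemma is the core of the reduction in [6], [13]. It is not stated there in this form, so Appendix I repeats the argument. The symbol $\mathbb E_v$ denotes the uniform average over $V$.

***Lemma 5:*** For every $\beta\in(0,1)$ there is an integer $n$ for which the following is NP-hard. Given a finite set $V$ and integer equations for a subspace $\mathcal H\subseteq(\mathbb R^n)^V$, distinguish between two cases.

- YES: some $a\in\mathcal H$ has every block $a_v$ equal to a coordinate vector.
- NO: every $a\in\mathcal H$ satisfies $\mathbb E_v\|a_v\|_\infty\le\beta(\mathbb E_v\|a_v\|^2)^{1/2}$.

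We also use the mean central limit theorem [17]. Let $\chi$ have independent entries of mean 0, variance 1, and modulus at most 2. There is an absolute constant $c_0$ such that every 1-Lipschitz $\phi$ and every vector $a$ satisfy

$$|\mathbb E\phi(a^\top\chi)-\mathbb E\phi(\|a\|g)|\le c_0\|a\|_\infty.\tag{19}$$

*a) The data.* Let $\chi\in\mathbb R^{nK}$ have i.i.d. entries with one of two laws. The *unbiased* law is uniform on $\pm1$. The *biased* law takes the value $1/2$ with probability $4/5$ and $-2$ with probability $1/5$.

List the pairs $(v,\chi)$, with $v$ uniform on $V$, as $N_0$ equally likely outcomes. We may take $N_0=|V|\,10^{nK}$, and we may assume that $|V|$ exceeds any given constant.

Let $\Pi$ be the orthogonal projector of $(\mathbb R^{nK})^V$ onto the direct sum of $K$ copies of $\mathcal H$. Let $e_v\otimes\chi$ have block $\chi$ at $v$ and zeros elsewhere. Define $E_0$ to have one column $\sqrt{|V|}\,\Pi(e_v\otimes\chi)/N_0$ for each outcome.

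For $\|q\|\le1$, put $a=\sqrt{|V|}\,\Pi q$. Then $\mathbb E_v\|a_v\|^2\le1$, and the entries of $E_0^\top q$ are $a_v^\top\chi/N_0$. In particular, $\|E_0\|\le N_0^{-1/2}$.

In the NO case, applying Lemma 5 to each copy gives $\mathbb E_v\|a_v\|_\infty\le\beta\sqrt K$. Hence, for all $\mu$,

$$\mathbb E|\mu+a_v^\top\chi|\le\mathbb E\big||\mu|+\|a_v\|g\big|+c_0\beta\sqrt K.\tag{20}$$

In the YES case, place the special vector, divided by $\sqrt{|V|}$, in each of the $K$ copies in turn. This gives a matrix $Q_0$ with $K$ orthonormal columns. The corresponding variables $a_v^\top\chi$ are i.i.d. with the chosen law. Call them $\chi_1,\dots,\chi_K$.

Below, $o(1)$ denotes a term made as small as desired by choosing the constant $\beta$ small, and the constant $M$ and the number $N_0$ large.

*b) The unbiased law.* Take $X=E_0$, so that $\Lambda_0\le K$. In the YES case, $Q_0$ shows that $f(X)\ge K$. In the NO case, (20) with $\mu=0$ gives $f(X)\le K\gamma+o(1)$. The two cases differ by at least $K(1-\gamma)-o(1)$.

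For part (b), take $K=1$ and $X=\mathrm{diag}(M,E_0)$. Then $f(X)^2=M^2+f(E_0)^2$ and $N\sigma_{d+1}^2\le1+o(1)$. The squared optima in the two cases differ by at least $1-\gamma^2-o(1)$.

*c) The biased law.* Let $\ell=\frac34\sqrt K$ and

$$X=\begin{pmatrix}M&(\ell/N_0)\mathbf 1^\top\\0&E_0\end{pmatrix}.$$

Since $\sigma_2(X)\le\|E_0\|$, we have $\Lambda_0\le K+o(1)$. Suppose that $Q$ has first row $u^\top$, and let $a^k$ correspond to the rest of its $k$th column. Then

$$\|X^\top Q\|_1=M\|u\|_1+\sum_{k=1}^K\mathbb E\,|\ell u_k+(a_v^k)^\top\chi|.\tag{21}$$

In the YES case, choose $u=\mathbf 1/\sqrt K$ and the lower block $Q_0(I-uu^\top)$. This $Q$ has orthonormal columns. With $\bar\chi=K^{-1}\sum_k\chi_k$, the $k$th term of the sum is at least

$$\mathbb E\big[\mathrm{sgn}(\chi_k)\big(\tfrac34+\chi_k-\bar\chi\big)\big]=\frac54-\frac{\mathbb E|\chi_k|}K=\frac54-\frac4{5K}.$$

Thus

$$f(X)\ge M\sqrt K+1.25K-0.8.\tag{22}$$

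For the NO case, let $\varphi$ be the normal density and define

$$h:=\sup_{s>0}\frac{\mathbb E|1+sg|-1}{s^2}=\sup_{t>0}\big\{2t\varphi(t)-2t^2\,\mathbb P(g>t)\big\}.$$

The derivative in $t$ is $2\varphi(t)-4t\,\mathbb P(g>t)$. It has a single zero, because $t\,\mathbb P(g>t)/\varphi(t)=\int_0^\infty e^{-x-x^2/(2t^2)}dx$ increases from 0 to 1. The zero is $t=0.6120\ldots$, which gives $h=0.20245\ldots<0.2025$. By scaling,

$$\mathbb E\big|\tfrac34+sg\big|\le\tfrac34+\tfrac43hs^2\le0.75+0.27s^2.\tag{23}$$

Let $\omega=\big\||u|-\mathbf 1/\sqrt K\big\|$, with $|u|$ taken entrywise. Since $\|u\|\le1$,

$$\|u\|_1\le\sqrt K(1-\omega^2/2),\qquad \sum_k\big|\ell|u_k|-\tfrac34\big|\le\ell\sqrt K\,\omega .$$

Insert these bounds, (20), and (23) into (21). Because $\ell\omega-M\omega^2/2\le\ell^2/(2M)$, we obtain

$$f(X)\le M\sqrt K+1.02K+\frac{\sqrt K\ell^2}{2M}+c_0\beta K^{3/2}.$$

This is below (22) by $K(0.23-0.8/K)-o(1)$.

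*d) Conclusion.* Rounding the entries of $X$ to polynomially many bits changes all these quantities by $o(1)$. Instances of rank at most $d$ can be solved exactly by [2].

Suppose an algorithm has a constant $c$ below one of the stated thresholds, and apply it to the corresponding instance. In the YES case, its expected loss is at most a fixed fraction, less than 1, of the difference between the two cases. By Markov's inequality, its value exceeds the NO bound with probability bounded away from zero. In the NO case, it never does. Repetition places the problem of Lemma 5 in RP.

Finally, the two constructions involving $M$ have $f(X)\ge M$. They satisfy $\Lambda_0\le\theta f(X)$ once $M$ is large. ∎

### I. Proof of Lemma 5

We use the Smooth Label Cover theorem of [13], in the form of [6, Theorem 2.1]. For all $\zeta,\nu>0$ there are integers $n,n',t$, with $t$ depending only on $\zeta$, for which the following problem is NP-hard. The input is a regular graph on $V$, with a map $\pi_{ev}:[n]\to[n']$ for each edge $e$ and endpoint $v$, such that:

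- every fiber of every $\pi_{ev}$ has at most $t$ elements;
- for each $v$ and $i\ne j$, at most a fraction $\nu$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$;
- every set of $\alpha|V|$ vertices spans at least a fraction $\alpha^2/2$ of the edges.

A labeling $l:V\to[n]$ satisfies the edge $e=vw$ if $\pi_{ev}(l(v))=\pi_{ew}(l(w))$. The task is to decide whether some labeling satisfies all edges, or every labeling satisfies less than a fraction $\zeta$.

Put $b=\beta/3$ and $\zeta=b^{12}/64$. Then choose $\nu$ with $\nu(16t^2/b^4)^2\le b^4/4$. Define $\mathcal H$ by

$$\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}a_w(i)\qquad\text{for all }e=vw\text{ and }j\in[n'].$$

A labeling that satisfies all edges gives the YES case.

Now suppose that some $a\in\mathcal H$ has $\mathbb E_v\|a_v\|^2=1$ and $\mathbb E_v\|a_v\|_\infty>3b$. Let

$$V_0=\{v:\ \|a_v\|_\infty\ge b,\ \|a_v\|\le1/b\}.$$

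Vertices outside $V_0$ contribute at most $2b$ to $\mathbb E_v\|a_v\|_\infty$. Hence $|V_0|\ge b^2|V|$, and $V_0$ spans at least a fraction $b^4/2$ of the edges.

For $v\in V_0$, let $A_v=\{i:|a_v(i)|\ge b/2\}$ and $A_v'=\{i:|a_v(i)|\ge b/(4t)\}$. Then $|A_v|\le4/b^4$ and $|A_v'|\le16t^2/b^4$. By regularity and the choice of $\nu$, at least a fraction $b^4/4$ of all edges lie in $V_0$ and have both maps injective on the sets $A'$.

Take such an edge $e=vw$ and an index $i$ with $|a_v(i)|\ge b$. The sum of $a_v$ over the fiber containing $i$ has modulus at least $3b/4$. So does the sum of $a_w$ over the matching fiber. That fiber contains at most one element of $A_w'$, and its other elements contribute at most $b/4$. It therefore contains an element of $A_w$.

Label the vertices $v\in V_0$ independently and uniformly from $A_v$. Each such edge is satisfied with probability at least $b^8/16$. Some labeling thus satisfies a fraction $b^{12}/64=\zeta$ of the edges. Consequently, if no such labeling exists, the NO case holds. ∎
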